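\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Def}{Definition}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Th}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{Ex}[Def]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\md}{\mathbf{m}_n}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Uniform Finite Sample Stickiness on Hadamard Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variance modulation compares the mean squared error of a sample Fr\'echet
mean with its Euclidean value. For the $K$-spider, Ulmer, Tran Van and Huckemann
(2023) bounded it away from one on intervals of sample sizes, and they
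conjectured that this finite sample stickiness affects general Hadamard spaces.
We prove that on any Hadamard space the modulation is below one at every sample
size $n\ge2$, unless the convex hull of the support is flat. We bound the gap from
below by a geometric quantity which, for means at regular points, tends to zero
exactly when the gap does. Explicit levels follow for phylogenetic tree spaces of
every dimension and under negative curvature. On the $K$-spider we determine the
best level up to an explicit error, and our lower bound exceeds the earlier one
whenever that one applies.
\end{abstract}

\section{Introduction to Modulation and Levels of Stickiness}

Phylogenetic trees, positive definite matrices and many other data objects are
modeled on \emph{Hadamard spaces}, that is, on complete geodesic spaces of global
nonpositive curvature. Throughout, $(Q,d)$ is a separable Hadamard space and $X$
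is a nonconstant random variable on $Q$ with finite Fr\'echet function
$F(p)=\E[d^2(X,p)]$. Its unique minimizer $\mu$ is the \emph{Fr\'echet mean}, see
Sturm (2003), and $\sigma^2=F(\mu)>0$. For independent copies $X_1,\dots,X_n$ of
$X$, the sample mean $\mu_n$ minimizes $\sum_j d^2(X_j,p)$.

The mean is \emph{sticky} if, almost surely, $\mu_n=\mu$ for all large $n$. This
was studied by Hotz et al.\ (2013) and, more recently, by Lammers et al.\ (2023)
and Jaffe (2026). A nonsticky mean close to a singularity can resemble a sticky one
over a long range of sample sizes, as Huckemann and Eltzner (2020) observed. The
following notions, due to Pennec (2019) and Ulmer et al.\ (2023), measure this.

\begin{Def}
The \emph{modulation} at sample size $n$ is
$$\md=\frac{n\,\E[d^2(\mu_n,\mu)]}{\sigma^2}\,.$$
We say that $X$ has \emph{level} $\rho>0$ on a set $I$ of sample sizes if
$0<\md\le1-\rho$ for all $n\in I$. If, in addition, $\mu$ is nonsticky, then $X$
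is \emph{finite sample sticky} of level $\rho$ on $I$.
\end{Def}

Ulmer et al.\ (2023) take $I=\{N,\dots,N^l\}$, with \emph{basis} $N$ and
\emph{scale} $l$. Their main result, Theorem~8, derives a level on the $K$-spider
from the Berry--Esseen theorem. It is recalled in \eqref{eq:old} below. Since
Pennec (2019) had found finite sample stickiness under constant negative
curvature, they conjectured it for general Hadamard spaces.

What is known in this generality is $\md\le1$. Le Gouic et al.\ (2023) showed this
under an additional lower curvature bound. Without it, Brunel and Serres (2025)
obtained $\md\le2$, and Boukhateb et al.\ (2026, Theorem~5.1) reached $\md\le1$ by
an argument in the tangent cone. None of these bounds gives a positive level.

This contribution is about the gap $1-\md$. With second moments only,
Theorem~\ref{th:main} bounds it from below on every Hadamard space, and also from
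above if the tangent cone at $\mu$ is a Hilbert space. Theorem~\ref{th:rigid}
identifies the distributions with vanishing gap, and it proves the conjecture for
all Hadamard spaces other than convex subsets of Hilbert spaces, where $\md=1$.
With a third moment, Theorem~\ref{th:wall} gives a level in closed form. It applies
to the BHV tree spaces of Billera et al.\ (2001) for any number of taxa, the
3-spider being the case of three taxa. On the $K$-spider itself,
Theorem~\ref{th:spider} replaces Theorem~8 of Ulmer et al.\ (2023) by a strictly
stronger, two-sided estimate.

Our starting point is the replace-one argument used for Fr\'echet means by Escande
(2024), Brunel and Serres (2025), Sch\"otz (2026) and Rico and Sch\"otz (2026).
They exchange an observation for an independent copy. We exchange it for $\mu$ and
keep the remainder terms.

\section{Model Spaces: Hadamard Spaces and the $K$-Spider}

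For $x,y\in Q$ and $t\in[0,1]$ let $tx$ be the point at fraction $t$ of the
geodesic from $\mu$ to $x$, and, following Berg and Nikolaev (2008), put
$$|x|=d(x,\mu),\qquad \ip xy=\tfrac12\big(|x|^2+|y|^2-d^2(x,y)\big)\,.$$
Let $T$ be the completed tangent cone at $\mu$ and $\log:Q\to T$ the logarithm map.
We use the same notation on $T$, with the apex in place of $\mu$. There
$\ip vw=|v||w|\cos\angle(v,w)$ is positively homogeneous in each argument. The
following facts are from Sturm (2003, Sections~2, 4 and~6) and Bridson and
Haefliger (1999, II.2.9, II.3.6, II.3.19).

\begin{itemize}
\item[(H1)] If $Y$ has Fr\'echet mean $b$, then
$\E[d^2(Y,p)]\ge\E[d^2(Y,b)]+d^2(b,p)$ for all $p$.
\item[(H2)] $|\ip xp-\ip xq|\le|x|\,d(p,q)$ for all $x,p,q$.
\item[(H3)] The Fr\'echet mean lies in the closed convex hull of the support and is
1-Lipschitz for the $L^1$-Wasserstein distance. In particular, moving one of $n$
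sample points from $x$ to $x'$ moves their mean by at most $d(x,x')/n$.
\item[(H4)] $T$ is a Hadamard space, $|\log x|=|x|$,
$\ip xp\le\ip{\log x}{\log p}$, and $\ip x{tp}/t\to\ip{\log x}{\log p}$ as
$t\downarrow0$.
\item[(H5)] For every point $x$ and geodesic $(p_t)_{t\in[0,1]}$,
$$d^2(x,p_t)\le(1-t)d^2(x,p_0)+t\,d^2(x,p_1)-t(1-t)d^2(p_0,p_1)\,.$$
If equality holds for all $t$, we call $x$ \emph{flat along} the geodesic. Then, by
first variation and the flat triangle lemma, the convex hull of $x,p_0,p_1$ is
isometric to the solid Euclidean comparison triangle.
\end{itemize}

\begin{Def}
Let $\cC$ be the closed convex hull of the support of $X$. A convex subset of $Q$
is \emph{flat} if it is isometric to a convex subset of a Hilbert space. The
\emph{excess} of $X$ is
$$\cE(p)=F(p)-\sigma^2-|p|^2=-2\,\E\ip Xp\,,$$
which is nonnegative by (H1). For $\lambda>0$ its \emph{envelope} at $w\in T$ is
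$$\psi_\lambda(w)=\inf\big\{d^2(w,\log p)+\lambda\,\cE(p):\ p\in\cC,\ |p|\le|w|\big\}\,.$$
\end{Def}

This is a Moreau envelope, transported to the tangent cone. The infimum is unchanged
if $p$ runs only through $\mu$ and those points of a countable dense subset of $\cC$
with $|p|<|w|$. Hence $\psi_\lambda$ is measurable and has measurable approximate
minimizers.

For points $x_1,\dots,x_n$ with mean $b$, consider their \emph{gain}
$$g(p)=\sum_{j=1}^n\big(|x_j|^2-d^2(x_j,p)\big)=2\sum_{j=1}^n\ip{x_j}p-n|p|^2\,.$$
By (H1),
\begin{equation}\label{eq:gain}
g(p)\le g(b)-n\,d^2(p,b)\,,
\end{equation}
and the choice $p=\mu$ gives
\begin{equation}\label{eq:gain0}
n|b|^2\le g(b),\qquad\text{equivalently}\qquad n|b|^2\le\sum_{j=1}^n\ip{x_j}b\,.
\end{equation}

\begin{Lem}\label{lem:identity}
Let $n\ge1$ and let $\nu$ be the mean of the $n$ points $X_1,\dots,X_{n-1},\mu$.
Then
$$A=\sum_{j=1}^n\ip{X_j}{\mu_n}-n|\mu_n|^2\quad\text{and}\quad
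B=|X_n|^2-n\big(\ip{X_n}{\mu_n}-\ip{X_n}\nu\big)$$
are nonnegative, and
\begin{equation}\label{eq:identity}
\sigma^2(1-\md)=\E[A]+\E[B]+\frac n2\,\E[\cE(\nu)]\,.
\end{equation}
\end{Lem}

\begin{proof}
We have $A\ge0$ by \eqref{eq:gain0}. By (H3), $d(\mu_n,\nu)\le|X_n|/n$, so $B\ge0$
by (H2). All terms are integrable, because $|\mu_n|$ and $|\nu|$ are at most
$\frac1n\sum_j|X_j|$. By symmetry, $\E[A]=n\E\ip{X_n}{\mu_n}-\sigma^2\md$. Since
$\nu$ and $X_n$ are independent,
\begin{equation}\label{eq:indep}
2\,\E\ip{X_n}\nu=-\E[\cE(\nu)]\,,
\end{equation}
whence $\E[B]=\sigma^2-n\E\ip{X_n}{\mu_n}-\frac n2\E[\cE(\nu)]$. Add the two
expectations.
\end{proof}

In particular, \eqref{eq:identity} contains the bound $\md\le1$ of Boukhateb et al.\
(2026). Now put $V=\log X$ and $V_j=\log X_j$, let $\bar V_n$ be the Fr\'echet mean
of $V_1,\dots,V_n$ in $T$, and for $n\ge2$ set
$$W_n=\frac{n-1}n\,\bar V_{n-1},\qquad
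\Gamma_n=\frac{n-1}n-\frac n{\sigma^2}\,\E|W_n|^2\,.$$

\begin{Cor}\label{cor:cone}
For all $w\in T$ and $n\ge2$,
$$\E\ip Vw\le0,\qquad \frac1n\sum_{j<n}\ip{V_j}w\le\ip{W_n}w,\qquad\Gamma_n\ge0\,.$$
If $T$ is a Hilbert space, then $\E[V]=0$, $W_n=\frac1n\sum_{j<n}V_j$ and
$\Gamma_n=0$.
\end{Cor}

\begin{proof}
The first two assertions are standard, and we include the short argument. As
$\cE(tp)\ge0$, (H2), (H4) and dominated convergence give $\E\ip V{\log p}\le0$.
This extends to all of $T$ by homogeneity and density. Next, the gain $g$ of
$V_1,\dots,V_{n-1}$ in $T$ is such that $t\mapsto g(t\bar V_{n-1})$, $t\geq 0$, is
maximal at $t=1$. This forces $g(\bar V_{n-1})=(n-1)|\bar V_{n-1}|^2$, and then
\eqref{eq:gain} becomes the second assertion. By the first assertion, $V$ has the
apex as its mean, with variance $\sigma^2$. Lemma~\ref{lem:identity}, applied to
$V$, gives $\E|\bar V_{n-1}|^2\le\sigma^2/(n-1)$, that is, $\Gamma_n\ge0$. The
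Hilbert case is immediate.
\end{proof}

For the spider we use the notation of Hotz et al.\ (2013) and Ulmer et al.\ (2023).

\begin{Def}
The \emph{$K$-spider} $\cS_K$ consists of $K\ge3$ half-lines $\{(s,i):s\ge0\}$, its
\emph{legs}, glued at $s=0$ to the origin $\mathbf 0$. The \emph{folding map} $F_i$
sends $(s,j)$ to $s$ if $j=i$ and to $-s$ otherwise. Write $m_i$ and $\sigma_i^2$
for the mean and variance of $F_i(X)$, and
$$\eta_{n,i}=\frac1n\sum_{j=1}^nF_i(X_j),\qquad
\beta_i=\frac{\E|F_i(X)-m_i|^3}{\sigma_i^3}\,.$$
\end{Def}

Since $F_i+F_j\le0$ for $i\ne j$, at most one $\eta_{n,i}$ is positive. If there is
one, then $\mu_n=(\eta_{n,i},i)$, and otherwise $\mu_n=\mathbf 0$ (Hotz et al.,
2013, Lemma~3.3). The same holds for $\mu$ and the $m_i$. Legs without mass play no
role, so we assume that each leg has positive mass outside the origin.

\section{Bounding the Level of Finite Sample Stickiness}

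Let $Z$ be standard normal with density $\varphi$ and distribution function $\Phi$,
write $s_+=\max\{s,0\}$, and put
$$G_1(b)=\E(Z-b)_+=\varphi(b)-b\,\Phi(-b),\qquad
G_2(b)=\E(Z-b)_+^2=\Phi(-b)-b\,G_1(b)\,.$$
For explicit levels, the following takes the place of the Berry--Esseen theorem.

\begin{Th}[Tyurin, 2009, Theorem 4]\label{th:tyurin}
Let $Y$ be the standardized sum of $n$ i.i.d.\ real random variables with
standardized third absolute moment $\beta<\infty$. Then $|\E f(Y)-\E f(Z)|$ is at
most $\beta/\sqrt n$ if $f$ is 1-Lipschitz, and at most $C_T\beta/\sqrt n$ if $f'$
is 1-Lipschitz, where $C_T=\sqrt{2\pi}/8<0.3134$.
\end{Th}

The first bound is also due to Goldstein (2010). Tyurin states both for bounded $f$,
and truncation with dominated convergence removes this restriction. We begin with
the general estimate, which needs no third moment.

\begin{Th}\label{th:main}
\begin{itemize}
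\item[(i)] On every Hadamard space, for all $n\ge2$ and $\lambda>0$,
\begin{equation}\label{eq:main}
1-\md\ \ge\ \frac1{1+2\lambda}\Big(\Gamma_n+\frac n{\sigma^2}\,\E[\psi_\lambda(W_n)]\Big)\,.
\end{equation}
\item[(ii)] Suppose that $T$ is a Hilbert space. Let $W^{(1)},W^{(2)},\dots$ be
independent copies of $W_n$, independent of the sample, and put
$$\Theta_n=\frac n{\sigma^2}\E[\psi_1(W_n)],\qquad
q_{n,J}^2=\frac n{\sigma^2}\,\E\Big[\min_{l\le J}|\bar V_n-W^{(l)}|^2\Big]\,.$$
Then, for all $n\ge2$ and $J\ge1$,
$$\tfrac13\Theta_n\ \le\ 1-\md\ \le\ 2\sqrt{J\Theta_n}+2q_{n,J}\,.$$
Along any sequence of sample sizes tending to infinity, $\md\to1$ if and only if
$\Theta_n\to0$.
\end{itemize}
\end{Th}

\begin{proof}
(i) Let $\tilde g$ be the gain of $X_1,\dots,X_{n-1},\mu$, which is maximal at $\nu$.
The gain of the full sample is $\tilde g+2\ip{X_n}\cdot$. By \eqref{eq:gain0},
\eqref{eq:gain} and (H2),
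\begin{align*}
n|\mu_n|^2&\le\tilde g(\mu_n)+2\ip{X_n}{\mu_n}\\
&\le\tilde g(\nu)-n\,d^2(\mu_n,\nu)+2\ip{X_n}\nu+2|X_n|\,d(\mu_n,\nu)\\
&\le\tilde g(\nu)+2\ip{X_n}\nu+|X_n|^2/n\,.
\end{align*}
By \eqref{eq:gain0}, (H4) and Corollary~\ref{cor:cone},
$$n|\nu|^2\le\tilde g(\nu)\le2n\ip{W_n}{\log\nu}-n|\nu|^2
=n|W_n|^2-n\,d^2(W_n,\log\nu)\,.$$
In particular $|\nu|\le|W_n|$, and $\nu\in\cC$ by (H3), so $\nu$ is admissible in
the infimum defining $\psi_\lambda(W_n)$. Combine the two displays and take
expectations. Since $\E\ip{X_n}\nu\le0$ by \eqref{eq:indep}, we find
$$\sigma^2(1-\md)\ge\sigma^2\Gamma_n+n\,\E[d^2(W_n,\log\nu)]\,.$$
On the other hand, Lemma~\ref{lem:identity} gives
$2\lambda\sigma^2(1-\md)\ge n\lambda\,\E[\cE(\nu)]$. The sum of these two
inequalities yields \eqref{eq:main}.

(ii) The lower bound is (i) with $\lambda=1$. For the upper bound let
$$c(p)=\frac1n\sum_{j=1}^n\big(d^2(X_j,p)-|V_j-\log p|^2\big)\,.$$
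Then $c\ge0$ by (H4), and $\E[c(p)]=\cE(p)$ for fixed $p$, as $\E[V]=0$. Up to a
term free of $p$, the sample Fr\'echet function $\frac1n\sum_jd^2(X_j,p)$ equals
$|\bar V_n-\log p|^2+c(p)$. Let $p_l$ be a measurable function of $W^{(l)}$ that
attains $\psi_1(W^{(l)})$ up to $\varepsilon>0$, and put
$\Delta_l^2=|W^{(l)}-\log p_l|^2+c(p_l)$. By independence,
$\E[\Delta_l^2]\le\E[\psi_1(W_n)]+\varepsilon$. Minimality of $\mu_n$ gives, for
every $l$,
$$|\bar V_n-\log\mu_n|\le\big(|\bar V_n-\log p_l|^2+c(p_l)\big)^{1/2}
\le|\bar V_n-W^{(l)}|+\Delta_l\,.$$
Choose $l\le J$ minimizing the first summand, and bound the second by
$(\sum_{l\le J}\Delta_l^2)^{1/2}$. Taking $L^2$-norms and letting
$\varepsilon\to0$,
$$\|\bar V_n-\log\mu_n\|_{L^2}\le\frac\sigma{\sqrt n}\big(q_{n,J}+\sqrt{J\Theta_n}\big)\,.$$
Since $\|\bar V_n\|_{L^2}=\sigma/\sqrt n$, we get
$1-\sqrt{\md}\le q_{n,J}+\sqrt{J\Theta_n}$. Now use $1-\md\le2(1-\sqrt{\md})$.

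By the central limit theorem in Hilbert space, $\sqrt n\,\bar V_n$ and the
$\sqrt n\,W^{(l)}$ converge jointly in law, with their second moments, to i.i.d.\
Gaussian vectors $Z_0,Z_1,\dots$. Hence
$\sigma^2q_{n,J}^2\to\E\min_{1\le l\le J}|Z_0-Z_l|^2$ as $n\to\infty$. This limit
tends to $0$ as $J\to\infty$ by dominated convergence, because the $Z_l$ are almost
surely dense in the support of their law. The last assertion follows.
\end{proof}

Next we determine when the gap vanishes. That equality in the variance inequality on
the support forces a flat convex hull, which is Step~3 below, appears in Lytchak
(2026, Section~13.1). We give a direct proof by induction, whose step is needed
again for (ii).

\begin{Th}\label{th:rigid}
\begin{itemize}
\item[(i)] If $\cC$ is flat, then $\md=1$ for all $n$. Otherwise $0<\md<1$ for all
$n\ge2$, so that $X$ has a positive level for every basis $N\ge2$ and every scale.
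\item[(ii)] If $Q$ is not flat, it carries a three-point distribution with a
nonsticky mean and $0<\md<1$ for all $n\ge2$.
\end{itemize}
\end{Th}

\begin{proof}
If $\cC$ is flat, all means are linear means in $\cC$ by (H3), so $\md=1$. Let $S$ be
the support of $X$. By (H3), $\mu_n$ is a continuous function of the sample. It
equals $x$ at $(x,\dots,x)$, and $S\ne\{\mu\}$, so $\md>0$ in any case. Assume now
that $\md=1$ for some $n\ge2$.

\emph{Step 1: $\cE=0$ on $S$.} The terms $A$, $B$ and $\cE(\nu)$ in
\eqref{eq:identity} are nonnegative and continuous in the sample, so they vanish on
$S^n$. Take the sample $(x,\dots,x,y)$ with $x,y\in S$, and let $t=(n-1)/n$. Then
$\nu=tx$, and $z=\mu_n$ is the point at fraction $t$ of the geodesic from $y$ to
$x$. The equation $A=0$ reads
$$|z|^2=t|x|^2+(1-t)|y|^2-t(1-t)d^2(x,y)\,.$$
With $d(y,z)=t\,d(x,y)$ this gives $\ip yz=t\ip yx+(1-t)|y|^2$. The equation $B=0$
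reads $\ip yz=\ip y{tx}+(1-t)|y|^2$. Hence $t\ip yx=\ip y{tx}$, and integration over
$y$ gives $t\,\cE(x)=\cE(tx)=\cE(\nu)=0$.

\emph{Step 2: adding a point.} Let $D\subset Q$ be isometric to a convex polytope,
and let $x$ be flat along all geodesics in $D$. We claim that the convex hull of
$D\cup\{x\}$ is isometric to a convex polytope whose vertices are among $x$ and
those of $D$. This is clear if $D$ is a point. Otherwise identify $D$ with a
polytope with nonempty interior in some $\R^r$. The function $d^2(x,p)-\|p\|^2$ is
affine on $D$, so $d^2(x,p)=\|p-y\|^2+h$ with $y\in\R^r$ and $h\in\R$. Since
$d(x,\cdot)$ is 1-Lipschitz, its gradient has norm at most one, which means
$h\ge0$. Put $\bar x=(y,\sqrt h)\in\R^{r+1}$, and for $p\in D$ send
$(1-s)\bar x+sp$ to the point at fraction $s$ of the geodesic from $x$ to $p$. By
(H5), applied to the triangles $x,p,p'$, this map is well defined and isometric. Its
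image is convex because geodesics are unique. This proves the claim.

\emph{Step 3: $\cC$ is flat.} Suppose that the convex hull $D$ of $\mu$ and finitely
many points of $S$ is isometric to a polytope with vertices among these points, as
it is for $D=\{\mu\}$. Then $\mu$ is flat along the geodesics of $D$, so $\cE$ is
convex on $D$ by (H5). It is nonnegative and vanishes at the vertices, hence on $D$.
Thus, along every geodesic of $D$, (H5) becomes an equality after integration over
$x$. By continuity, every $x\in S$ is flat along these geodesics, and Step~2 allows
us to add it. By induction, every finite subset of the convex hull of $S\cup\{\mu\}$
is Euclidean. So $\ip\cdot\cdot$ is a positive semidefinite kernel on this hull and
on its closure $\cC$. It defines an isometric embedding of $\cC$ into a Hilbert
space, with convex image since $\cC$ is geodesic. This proves (i).

(ii) If every point were flat along every geodesic, Step~2 would show in the same
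way that $Q$ is flat. So there are three points whose convex hull is not flat, and
(i) applies to all positive weights on them. The map from weights to means is
continuous and nonconstant. Its fibers are convex, because the Fr\'echet function is
linear in the weights. As the open simplex is connected, some positive weight vector
lies on the boundary of its own fiber. This fiber is then contained in a half-plane
whose edge passes through that vector. The central limit theorem for the empirical
weights gives $\liminf_n\Prb\{\mu_n\ne\mu\}\ge1/2$, so $\mu$ is nonsticky.
\end{proof}

Theorems~\ref{th:main}(ii) and~\ref{th:rigid}(i) together give the following.

\begin{Cor}
If $T$ is a Hilbert space, then $X$ has a positive level on all of $\{2,3,\dots\}$
if and only if $\liminf_n\Theta_n>0$.
\end{Cor}

To obtain a closed form, we ask that the excess grow linearly beyond some distance
$\delta$ in one direction. On the spider with $m_k>0$ one has $\cE=0$ on leg $k$ and
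$\cE((s,i))=-2s(m_i+m_k)$ for $i\ne k$. There the direction points to the origin and
$\delta=m_k$.

\begin{Th}\label{th:wall}
Let $u\in T$ with $|u|=1$ be such that $\xi=\ip Vu$ has mean zero, variance
$\tau^2>0$ and $\beta=\E|\xi|^3/\tau^3<\infty$. Suppose that, for some $\delta\ge0$,
$\gamma>0$ and $r\in(0,\infty]$,
\begin{equation}\label{eq:wall}
\cE(p)\ge2\gamma\big(\ip{\log p}u-\delta\big)\qquad\text{for all $p\in\cC$ with }|p|<r\,.
\end{equation}
Then, for $3\le N\le M$, we have $0<\md\le1-\rho$ for all $n\in\{N,\dots,M\}$, where
$$\rho=\frac{\tau^2}{\sigma^2}\,G_2\Big(\frac{M\delta}{\tau\sqrt{M-1}}\Big)
-\frac{1.2\,\beta}{\sqrt N}
-\Big(\frac\tau\gamma+\frac{2\tau}r\Big)\sqrt{\frac{\ln N}N}\,.$$
\end{Th}

\begin{proof}
By monotonicity in $N$ and $M$, it suffices to treat $n=N=M$. Put
$$\theta=\frac{\tau\sqrt{n-1}}n,\quad a=\frac\delta\theta,\quad b=\sqrt{\ln n},\quad
c=\theta b\le\tau\sqrt{\frac{\ln n}n},\quad\lambda=\frac c\gamma\,,$$
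and consider the nondecreasing function
$$H_c(s)=\min_{t\in\R}\big\{(s-t)^2+2c\,t_+\big\}=s_+^2-(s-c)_+^2\le2c\,s_+\,.$$
By (H2), $\ip\cdot u$ is 1-Lipschitz on $T$. So \eqref{eq:wall} and $\cE\ge0$ give
$\psi_\lambda(w)\ge H_c(\ip wu-\delta)$ if $|w|<r$. If $|w|\ge r$, the right-hand
side is at most $2c|w|^2/r$. Thus, for all $w$,
$$\psi_\lambda(w)\ge H_c(\ip wu-\delta)-2c|w|^2/r\,.$$
By Corollary~\ref{cor:cone}, $n\E|W_n|^2\le\sigma^2$ and $\ip{W_n}u\ge\theta Y$,
where $Y$ is the standardized sum of $n-1$ copies of $\xi$. Since
$H_c(\theta s)=\theta^2H_b(s)$, Theorem~\ref{th:main}(i) yields
$$(1+2\lambda)(1-\md)\ge\frac{n-1}n\,\frac{\tau^2}{\sigma^2}\,\E[H_b(Y-a)]-\frac{2c}r\,.$$
The function $H_b(y-a)-y^2/2$ has a 1-Lipschitz derivative, and $\E Y^2=\E Z^2$. By
Theorem~\ref{th:tyurin},
$$\E[H_b(Y-a)]\ge G_2(a)-G_2(a+b)-\frac{C_T\beta}{\sqrt{n-1}}\,.$$
Here $G_2(a)\le\frac12$ and
$G_2(a+b)\le\int_0^\infty t^2\varphi(t+b)\,dt\le\frac12e^{-b^2/2}=\frac1{2\sqrt n}$.
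Moreover $\tau\le\sigma$, and $\beta\ge1$ gives
$\frac1{2n}+\frac1{2\sqrt n}+\frac{C_T\beta}{\sqrt n}\le\frac{1.2\beta}{\sqrt n}$.
Hence
$$(1+2\lambda)(1-\md)\ge L:=\frac{\tau^2}{\sigma^2}G_2(a)-\frac{1.2\,\beta}{\sqrt n}-\frac{2c}r\,.$$
Finally, $L\le\frac12$ implies $L/(1+2\lambda)\ge L-\lambda\ge\rho$.
\end{proof}

For large $N$ and small $\sqrt M\delta/\tau$, this level approaches
$\tau^2/(2\sigma^2)$. Example~\ref{ex:spider} shows that this value cannot be
improved.

We now return to $\cS_K$ and assume $m_k>0$. Then $d(x,\mu)=|F_k(x)-m_k|$, so
$\sigma=\sigma_k$. For $i\ne k$ put
$$a=\frac{\sqrt n\,m_k}{\sigma_k},\quad b_i=-\frac{\sqrt n\,m_i}{\sigma_i},\quad
s_i=\frac{\sigma_i}{\sigma_k},\quad\Pi=\sum_{i\ne k}\Phi(-b_i),\quad
\ell=\sum_{i=1}^K\frac{\beta_i}{\sqrt n}\,.$$
Since $m_i\le-m_k$ and $\sigma_i^2+m_i^2$ does not depend on $i$, we have $s_i\le1$
and $b_i\ge a$. In this notation, the level in Theorem~8 of Ulmer et al.\ (2023) is
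$\min_{n\in I}U_n$, provided this is positive, where
\begin{equation}\label{eq:old}
U_n=(1-a^2)\Phi(-a)-\Pi-C_S\Big(\ell+\frac{a^2\beta_k}{\sqrt n}\Big),\qquad C_S=0.4748\,.
\end{equation}

\begin{Th}\label{th:spider}
Let $X$ be a random variable on $\cS_K$ with $m_k>0$.
\begin{itemize}
\item[(i)] With $h(t)=t_+^2+2m_kt_+$,
$$1-\md=\frac n{\sigma_k^2}\Big(\E[h(-\eta_{n,k})]-\sum_{i\ne k}\E[h(\eta_{n,i})]\Big)\,.$$
\item[(ii)] If $\E[d^3(X,\mathbf 0)]<\infty$, then $|1-\md-D_n|\le e_n$, where
$e_n=(C_T+a)\ell$ and
\begin{align*}
D_n&=\Lambda(a)-\sum_{i\ne k}\big(s_i^2G_2(b_i)+2as_iG_1(b_i)\big),\\
\Lambda(a)&=(1-a^2)\Phi(-a)+a\varphi(a)\,.
\end{align*}
Thus the largest level on a finite set $I$ of sample sizes $n\geq 2$ lies between
$\min_{n\in I}(D_n-e_n)$ and $\min_{n\in I}(D_n+e_n)$.
\item[(iii)] Whenever $U_n>0$, we have $D_n-e_n>U_n$.
\end{itemize}
\end{Th}

\begin{proof}
(i) We claim that
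$$d^2(\mu_n,\mu)=(\eta_{n,k}-m_k)^2-h(-\eta_{n,k})+\sum_{i\ne k}h(\eta_{n,i})\,.$$
If $\eta_{n,k}>0$, all terms with $h$ vanish. Otherwise the first two terms add up
to $m_k^2=d^2(\mathbf 0,\mu)$, and a positive $\eta_{n,i}$ raises this to
$(m_k+\eta_{n,i})^2$. This proves the claim. Now take expectations.

(ii) Put $b_k=a$ and $s_k=1$. After multiplication by $n/\sigma_k^2$, the
expectation in (i) belonging to leg $i\in\{1,\dots,K\}$ is
$$\E\big[s_i^2(Y_i-b_i)_+^2+2as_i(Y_i-b_i)_+\big]\,,$$
where $Y_i$ is the standardization of $\eta_{n,i}$ for $i\ne k$, and of
$-\eta_{n,k}$ for $i=k$. Write $t_+^2=\frac12t^2+\frac12t|t|$ and $2t_+=t+|t|$. The
polynomial parts have the same expectation for $Y_i$ as for $Z$. Hence, by
Theorem~\ref{th:tyurin}, replacing $Y_i$ by $Z$ costs at most
$(C_Ts_i^2+as_i)\beta_i/\sqrt n$. It remains to use $s_i\le1$ and
$G_2(a)+2aG_1(a)=\Lambda(a)$.

(iii) The function $\chi(a)=\varphi(a)/\Phi(-a)$ is convex with $0<\chi'<1$
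(Sampford, 1953). So for $b\ge0$,
$$G_1(b)=(\chi(b)-b)\Phi(-b)\le\chi(0)\Phi(-b)\le\chi(a)\Phi(-b)\,.$$
With $s_i\le1$ and $b_i\ge a$, the $i$-th summand in $D_n$ is therefore at most
$$\Phi(-b_i)+(2a-b_i)G_1(b_i)\le\big(1+a\chi(a)\big)\Phi(-b_i)\,.$$
As $C_S-C_T>0.1614$, this gives
$$D_n-e_n-U_n\ge a\chi(a)\big(\Phi(-a)-\Pi\big)-(a-0.1614)\,\ell\,.$$
If $U_n>0$, then $0<a<1$ and $C_S\ell<(1-a^2)(\Phi(-a)-\Pi)$. So it suffices to show
that
$$C_S\,a\chi(a)-(a-0.1614)(1-a^2)\ge0\qquad\text{on }[0,1]\,.$$
The tangent to $\chi$ at $0.4$, where $\chi=1.0687\ldots$ and $\chi'=0.7147\ldots$,
gives $\chi(a)\ge0.782+0.714a$. Hence $C_S\chi(a)\ge0.371+0.339a$, and the left-hand
side is at least $a^3+0.1776a^2-0.629a+0.1614$. On $[0,1]$ this cubic is smallest
near $a=0.4025$, with a minimum larger than $0.002$.
\end{proof}

Thus the leading term of \eqref{eq:old} falls short of the true one by
$a\varphi(a)$. Moreover, \eqref{eq:old} gives no level once $n\ge\sigma_k^2/m_k^2$,
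whereas $\Lambda$ is positive throughout: $\Lambda'(a)=-2a\Phi(-a)$, so it decreases
from $1/2$ to $0$.

\section{Examples and Numerical Levels}

\begin{Ex}[Spiders and open books]\label{ex:spider}
As in Ulmer et al.\ (2023, Example~9), let $X_t$ be uniform on the points $(1,1)$,
$(1,2)$ and $(2+3t,3)$ of $\cS_3$, with $t>0$. On $\{N,\dots,N^2\}$,
Theorem~\ref{th:spider} gives the following.
\begin{center}
\begin{tabular}{cccc}
$t$&$N$&level of Ulmer et al.&largest level lies in\\\hline
$10^{-2}$&$100$&$0.10$&$[0.305,\,0.379]$\\
$10^{-3}$&$500$&$0.31$&$[0.444,\,0.455]$\\
$10^{-4}$&$5000$&$0.31$&$[0.448,\,0.450]$
\end{tabular}
\end{center}
\end{Ex}

To check these values, note that $m_3=t$ and $\sigma_3=\sqrt2(1+t)$. In all three
cases $\sum_i\beta_i<3.6$ and $a<0.71$, and the sum in $D_n$ is below $10^{-6}$. In
this range $\Lambda(a)-3.6(C_T+a)/\sqrt n$ is concave in $\sqrt n$, so only the
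endpoints of the interval need to be evaluated.

Now pair $X_t$ with a fixed square integrable random vector, to obtain a random
variable on the open book $\R^d\times\cS_3$. Then \eqref{eq:wall} holds with
$\delta=t$, $\gamma=2/3$ and $r=\infty$, and $\tau=\sigma_3$. Means are taken
componentwise, so $1-\md$ is $\tau^2/\sigma^2$ times its value on the spider. If
$n\to\infty$ and $\sqrt n\,t\to0$, Theorem~\ref{th:spider} shows that
$1-\md=\tau^2/(2\sigma^2)+o(1)$. Hence the bound of Theorem~\ref{th:wall} is
asymptotically attained in every dimension.

\begin{Ex}[BHV tree space]
Let $Q$ be BHV space for any number of taxa, and write $x_f\ge0$ for the length of
the interior edge $f$ in the tree $x$. Suppose that $\E|X|^3<\infty$ and that $\mu$
is fully resolved. Let $e$ be an interior edge of $\mu$, and let $e',e''$ be the two
edges that can replace it by a nearest neighbor interchange. Suppose that each of
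$e',e''$ occurs in $X$ with positive probability. Then $\mu$ is nonsticky, and
Theorem~\ref{th:wall} applies, with $u$ the direction that shrinks $e$ and
$$\delta=\mu_e,\qquad\gamma=2\min\{\E[X_{e'}],\E[X_{e''}]\},\qquad
r=\min_{f\in\mathcal I}\mu_f\,,$$
where $\mathcal I$ is the set of the other interior edges of $\mu$ and
$\min\emptyset=\infty$.
\end{Ex}

\begin{proof}
We use the description of geodesics by Owen and Provan (2011). An edge of either
endpoint that is compatible with all edges of the other endpoint changes its length
linearly. All other edges of the initial tree start to shrink at once, and all other
edges of the final tree are absent for an initial period.

Here $T$ is Euclidean, so $\E[\xi]=0$. Also $\tau>0$, since $\xi>0$ whenever
$X_e=0$. The mean is nonsticky, because $\mu_n=\mu$ forces $\sum_jV_j=0$. The trees
containing all edges of $\mathcal I$ form a convex set
$(0,\infty)^{\mathcal I}\times\cS_3$, with legs $e,e',e''$, and it contains
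$\{|p|<r\}$. Let $p=(y,(s,f))$ be a point of this set and $q=(y,\mathbf 0)$. The only
further edges compatible with $\mathcal I$ are $e,e',e''$. So the
$\cS_3$-component of the logarithm of a tree $x$ at $q$ is given by the one of these
edges that occurs in $x$, with its length, and it is $\mathbf 0$ if none occurs. Put
$m_f=\E[2X_f-X_e-X_{e'}-X_{e''}]$. Then (H4), with base point $q$, gives
\begin{equation}\label{eq:bhv}
F(p)\ge F(q)-2s\,m_f+s^2\,.
\end{equation}
For $p=\mu$ we also have $F(q)\ge F(\mu)+\delta^2$ by (H1), so $\delta\le m_e$.

If $s=0$ or $f=e$, then $\ip{\log p}u\le\delta$ and \eqref{eq:wall} is trivial. If
$f=e'$, then $\ip{\log p}u=\delta+s$ and $|p|^2=|q|^2+2\delta s+s^2$. By
\eqref{eq:bhv},
$$\cE(p)\ge\cE(q)-2s(m_{e'}+\delta)\ge-2s(m_{e'}+m_e)=4s\,\E[X_{e''}]\ge2\gamma s\,.$$
The case $f=e''$ is symmetric.
\end{proof}

\begin{Ex}[Negative curvature]
If $\cE(p)\ge\kappa|p|^2$ on $\cC$ for some $\kappa>0$, then
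$$\md\le1-\frac{n-1}n\,\frac\kappa{(\sqrt2+\sqrt\kappa)^2}\qquad\text{for all }n\ge2\,.$$
If $Q$ is a $\mathrm{CAT}(-1)$ space and $|X|\le R$, then $\cE(p)\ge\kappa|p|^2$
holds on $\cC$ with
$$\kappa=c_R\inf_{|u|=1}\E\big[\sinh^2|X|\,\sin^2\angle(V,u)\big],\qquad
c_R=\inf_{0<y\le2R}\frac{y\coth y-1}{\sinh^2y}>0\,.$$
On a Hadamard manifold with sectional curvatures at most $-1$, this $\kappa$ is
positive unless $X$ is concentrated on a geodesic.
\end{Ex}

\begin{proof}
We have $\psi_\lambda(w)\ge\min_s\{(|w|-s)^2+\lambda\kappa s^2\}
=\frac{\lambda\kappa}{1+\lambda\kappa}|w|^2$. As $\Gamma_n\ge0$, the bracket in
\eqref{eq:main} is at least $\frac{n-1}n\frac{\lambda\kappa}{1+\lambda\kappa}$.
Take $\lambda=(2\kappa)^{-1/2}$.

Now let $x,p$ with $|x|,|p|\le R$ make the angle $\alpha$ at $\mu$. Let $f(s)\le2R$
be the third side of the hyperbolic triangle with sides $|x|$ and $s\le R$ enclosing
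$\alpha$. By comparison, $d(x,p)\ge f(|p|)$. The hyperbolic Hessian of the squared
distance and the law of sines give
$$\tfrac12(f^2)''=1+\frac{f\coth f-1}{\sinh^2f}\,\sinh^2|x|\,\sin^2\alpha\,.$$
Integrating twice,
$$d^2(x,p)\ge|x|^2-2\ip{\log x}{\log p}+\big(1+c_R\sinh^2|x|\sin^2\alpha\big)|p|^2\,.$$
Take expectations and use Corollary~\ref{cor:cone}. The last assertion follows from
compactness of the unit sphere.
\end{proof}

\end{document}
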